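# The dimension of the belief space under Dempster's rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relative plausibility of singletons describes a belief function on $n$ elements by $n-1$ numbers on which Dempster's rule can be carried out exactly, but it may distort plausibility ratios by a factor $n$. We determine how much can be gained by keeping more numbers. Among all deterministic continuous summaries which commute exactly with Dempster's rule, the least dimension that guarantees distortion $K$, for $1+2^{-n}\le K\le n$, is $n\,e^{\Theta(\Lambda)}$ up to a constant factor, where $\Lambda=\sqrt{n\ln(K/(K-1))}$. Any fixed accuracy thus takes $e^{\Theta(\sqrt n)}$ parameters, whereas polynomially many suffice without commutation. The same exponent governs projective summaries. It also governs the memory of arbitrary randomized schemes which allow evidence to be retracted from belief functions giving the frame mass at least $\exp(-4^n)$. Finally, two conjectures of Cuzzolin on probabilistic and possibilistic approximation are shown to fail for averaged $L_p$ distances, $1\le p<\infty$, and to hold for worst-case distortion.

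**Index Terms**

Theory of evidence, belief space, Dempster's rule, commutativity, relative plausibility, approximation, retraction.

## I. Introduction

In the *theory of evidence* [17] a state of knowledge about $n$ possibilities is a *belief function* (b.f.), an object with $2^n-2$ degrees of freedom. Much work has gone into replacing it with something smaller. Tessem [22], Bauer [3] and Harmanec [8] reduced the number of focal elements, while Moral and Wilson [15] resorted to sampling. Voorbraak [23] proposed the *relative plausibility of singletons*, whose main virtue, stressed by Cobb and Shenoy [6], is that it commutes with Dempster's rule. One may approximate first and combine afterwards, in any order and any number of times, without accumulating error.

Cuzzolin [7] posed the problem geometrically. He described belief functions as points of a simplex, the *belief space*, on which Dempster's sum and convex closure act. He proposed that an approximation be judged by its behavior under combination with all further evidence, and conjectured that the relative plausibility is the best probability in this sense.

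A probability, however, can be a poor substitute for a belief function. Behind the conjecture lies a wider question: *is there a small description of belief functions, of any form, which commutes with Dempster's rule and is also accurate?*

We answer this question for deterministic continuous descriptions, up to constants in the exponent. With $D$ parameters, $n-1\le D\le ne^{\sqrt n}$, the best possible distortion of plausibility ratios has order

$$\frac{n}{\ln^2(4D/n)}. \tag{1}$$

So the relative plausibility is optimal up to a constant factor among such descriptions of linear size, and polynomial size gains only a factor of order $\ln^2 n$. With $e^{o(\sqrt n)}$ parameters one cannot even tell an almost certain hypothesis from an almost impossible one. On the other hand, $e^{O(\sqrt n)}$ parameters give any fixed accuracy.

The closest earlier work concerns approximate inclusion–exclusion. In evidential language, Linial and Nisan [12] and Kahn, Linial and Samorodnitsky [10] studied how well commonalities of small sets determine plausibilities. The recent preprint [24] treats adaptive queries to individual commonalities and obtains the exponent $\ln n+\sqrt{n/K}$ for $K\ge2$. Our upper bound uses an explicit variant of the sparse formulas which [24] obtains by sampling.

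Our main contribution is the lower bounds. Here each parameter, or each stored bit, may be a nonlinear function of all the masses, so bounds for reading individual commonalities do not apply. We show that commutation forces such a summary to contain, on a quarter of the frame, no more than the commonalities of small sets.

After recalling the basic notions (Section II), we state the results (Section III) and describe the geometry of commuting summaries (Section IV). Sections V and VI prove the lower and upper bounds. Section VII treats Cuzzolin's conjectures and summaries which do not commute.

## II. The theory of evidence

### A. Belief, plausibility and commonality

Let $\Theta$ be a frame with $n\ge2$ elements. We write $\mathcal E_A$ for the collection of non-empty subsets of $A$, and $\mathcal E=\mathcal E_\Theta$.

*Definition 1:* A *mass vector* on $A$ is a function $m:\mathcal E_A\to[0,\infty)$. Its total mass is $|m|=\sum_B m(B)$, and its *plausibility* and *commonality* functions are

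$$pl_m(E)=\sum_{B\cap E\ne\emptyset}m(B),\qquad q_m(E)=\sum_{B\supseteq E}m(B),\qquad E\neq\emptyset .$$

A non-zero $m$ determines the b.f. $b(E)=\sum_{B\subseteq E}m_b(B)$, where $m_b=m/|m|$.

We write $pl_b,q_b$ for the functions associated with $m_b$, so that $b(E)=1-pl_b(\Theta\setminus E)$. Möbius inversion gives

$$m(B)=\sum_{E\supseteq B}(-1)^{|E\setminus B|}q_m(E),\qquad pl_m(A)=\sum_{E\in\mathcal E_A}(-1)^{|E|+1}q_m(E). \tag{2}$$

The belief space $\mathcal B$ is the simplex of all b.f.s. Its vertex $b_A$ gives mass 1 to $A$, and its interior $\mathcal B^\circ$ consists of the b.f.s whose masses are all positive. The relative plausibility is the probability $\tilde{pl}_b(x)=pl_b(x)/\sum_y pl_b(y)$.

### B. Dempster's rule

*Definition 2:* The *Dempster sum* $b\oplus c$ is the b.f. determined by the mass vector $m(E)=\sum_{B\cap B'=E}m_b(B)m_c(B')$, $E\in\mathcal E$, provided this vector is non-zero.

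Up to a normalizing factor,

$$q_{b\oplus c}\propto q_b\,q_c,\qquad pl_{b\oplus c}(A)\propto\sum_{B'}m_c(B')\,pl_b(A\cap B'). \tag{3}$$

If $b=b'\oplus c$ and $m_b(\Theta)>0$, then $b$ and $c$ determine $b'$. Recovering $b'$ is called *retracting* the evidence $c$ [20].

## III. The approximation problem

### A. A distance adapted to Dempster's rule

Distances compatible with the unnormalized rule were studied in [13]. For the normalized rule we use Hilbert's projective metric, which is the logarithm of the following quantity.

*Definition 3:* The *distortion* $\kappa(b,b')$ is the least $K$ such that $\lambda\,pl_b\le pl_{b'}\le K\lambda\,pl_b$ for some $\lambda>0$. It is infinite if there is no such $K$.

Clearly $\kappa$ is symmetric and $\kappa(b,b'')\le\kappa(b,b')\kappa(b',b'')$. It measures how far apart further evidence can drive two b.f.s.

*Proposition 1:* Let $K=\kappa(b,b')<\infty$.

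1. For every $c$ combinable with $b$ we have $\kappa(b\oplus c,b'\oplus c)\le K$, and the belief values of the two sums differ by at most $1-1/K$.
2. On the refined frame $\Theta\times\{0,1\}$ there is a $c$ for which they differ by $(\sqrt K-1)/(\sqrt K+1)$ on some event.

*Proof:* The first inequality follows from (3). Taking the event $\Theta$ in Definition 3 gives $\lambda\le1\le K\lambda$. Hence plausibilities agree within a factor $K$, and differ by at most $1-1/K$.

For 2), let $A_0,A_1$ be events on which $pl_{b'}/pl_b$ is largest and smallest. Let $c$ give masses $\tau$ and $1-\tau$ to $A_0\times\{0\}$ and $A_1\times\{1\}$. After combination with $b$, the belief in $\Theta\times\{0\}$ has odds $\tau\,pl_b(A_0)/((1-\tau)pl_b(A_1))$. For $b'$ the odds are $K$ times larger. Choose $\tau$ so that they are $K^{-1/2}$ and $K^{1/2}$. ■

### B. Summaries

*Definition 4:* A *summary* of dimension $D$ is a continuous map $S:\mathcal B^\circ\to\mathbb R^D$.

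- It has *distortion at most $K$* if with each value $\sigma$ one can associate a b.f. $a_\sigma$ so that $\kappa(b,a_{S(b)})\le K$ for all $b\in\mathcal B^\circ$. No regularity is required of $\sigma\mapsto a_\sigma$.
- It *commutes with Dempster's rule* if $S(b\oplus c)$ depends only on $S(b)$ and $S(c)$.
- It is *projective* if it is the quotient of a linear map of the masses by a positive linear form.

Projective maps commute with convex closure in the way found in [7] for Dempster's sum. The pignistic function, the orthogonal projection and the relative plausibility are all projective.

If $S$ has distortion at most $K$, then

$$S(b)=S(b')\ \Longrightarrow\ \kappa(b,b')\le K^2. \tag{4}$$

Consider for example the binary frame $\{x,y\}$. The summary $\tilde{pl}_b(x)$ has dimension one, and $\kappa(b,\tilde{pl}_b)=1+m_b(\Theta)\le2$. Its level sets are given by $\ln q_b(x)-\ln q_b(y)=\text{const}$, so in logarithmic coordinates they are flat and parallel. We will see that a similar property holds for every commuting summary.

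### C. Main results

From now on

$$1+2^{-n}\le K\le n,\qquad \Lambda=\Lambda(n,K)=\sqrt{n\ln\frac K{K-1}} .$$

We have $1\le\sqrt{n/K}\le\Lambda\le n$. For $K\ge2$ the order of $\Lambda$ is $\sqrt{n/K}$, and for $K=1+\varepsilon\le2$ it is $\sqrt{n\ln(2/\varepsilon)}$. The symbols $\alpha,\alpha_i,C$ denote positive absolute constants.

*Theorem 1:* Consider summaries with distortion at most $K$.

1. The least dimension $D$ of one which commutes with Dempster's rule satisfies
$$\alpha\,n\,e^{\alpha\Lambda}\le D\le n\,e^{C\Lambda}.$$
2. The least dimension $D'$ of a projective one satisfies
$$\alpha(\ln n+\Lambda)\le\ln(2+D')\le C(\ln n+\Lambda).$$

A single summary, valid on the whole of $\mathcal B$, attains both upper bounds.

Solving 1) for $K$ gives (1). When $D=O(n)$, the upper bound in (1) is attained by $\tilde{pl}_b$, since $pl_b(A)\le\sum_{x\in A}pl_b(x)\le n\,pl_b(A)$.

The second result assumes neither continuity nor commutation. Let $\mathcal B^*=\{b:m_b(\Theta)\ge\exp(-4^n)\}$. The commonalities of these b.f.s have floating-point exponents of $O(n)$ bits.

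*Definition 5:* An *$s$-bit retraction scheme* consists of an encoder and a decoder, which are measurable maps and may share an unlimited random seed. The encoder turns $b\in\mathcal B^*$ into $s$ bits. Whenever $b=b'\oplus c$, the decoder, given these bits and $c$, returns a b.f. $a$ such that $\kappa(b',a)\le K$ with probability at least $2/3$.

*Theorem 2:* For all sufficiently large $n$, the least $s$ for which such a scheme exists satisfies
$$\alpha\,e^{\alpha\Lambda}\le s\le n^2e^{C\Lambda}.$$

## IV. Geometry of commuting summaries

### A. The logarithmic belief space

Let

$$\Omega=\{\ln q_m:\ m\text{ is a strictly positive mass vector on }\Theta\}\subset\mathbb R^{\mathcal E}.$$

By (2), $\Omega$ is open, and each $z\in\Omega$ determines a b.f. $b[z]\in\mathcal B^\circ$ continuously. By Definition 2 and (3), $\Omega$ is closed under addition, and $b[z+z']=b[z]\oplus b[z']$. The origin, which corresponds to $b_\Theta$, lies in the closure of $\Omega$.

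The coordinates outside a subframe can be prescribed freely, provided that they decrease steeply enough with cardinality.

*Lemma 1:* Let $m$ be a mass vector on $A\subseteq\Theta$ whose masses are all at least $\mu\in(0,1]$, and let $|h(E)|\le M$ for all $E$. Put

$$z(E)=\begin{cases}\ln q_m(E)&E\subseteq A,\\ h(E)-\rho|E|&E\not\subseteq A.\end{cases}$$

If $\rho\ge2M+n+\ln(1/\mu)$, then $z\in\Omega$. The case $A=\emptyset$, $\mu=1$ is allowed.

*Proof:* Apply the first formula in (2) to $e^z$. If $B\not\subseteq A$, each of the fewer than $2^n$ terms with $E\supsetneq B$ is at most $e^{2M-\rho}\le e^{-n}$ times the term $E=B$ in absolute value. If $B\subseteq A$, the terms with $E\subseteq A$ add up to $m(B)\ge\mu$, and the others contribute at most $2^ne^{M-\rho}<\mu$. In both cases the sum is positive. ■

### B. Flat directions

The next result is a topological analogue of the principle that path-independent streaming algorithms are linear sketches (see [11]).

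*Theorem 3:* Let $S$ be a summary of dimension $D$ which commutes with Dempster's rule, and let $\varphi(z)=S(b[z])$. There is a linear subspace $H\subseteq\mathbb R^{\mathcal E}$ of codimension at most $D$ such that $\varphi$ is constant on every continuous path in $\Omega$ which stays in a single coset of $H$.

*Proof:* Call $u$ *flat* if $\varphi(w)=\varphi(w+tu)$ whenever $t>0$ and the segment $[w,w+tu]$ lies in $\Omega$. Then $-u$ is flat too. Let $H$ be the span of the flat vectors. Moving by short steps along a basis of flat vectors shows that $\varphi$ is locally constant on $\Omega\cap(w+H)$. It is therefore constant on paths in this set.

Suppose that $H$ has codimension greater than $D$. Choose a subspace $U$ of dimension $D+1$ with $U\cap H=\{0\}$. Take $z_j\in\Omega$ with $z_j\to0$, and radii $r_j\to0$ such that the closed ball of radius $r_j$ around $z_j$ lies in $\Omega$. By the Borsuk–Ulam theorem there are unit vectors $u_j\in U$ with

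$$\varphi(z_j-r_ju_j)=\varphi(z_j+r_ju_j).$$

Put $y_j=z_j-r_ju_j$ and $h_j=2r_ju_j$. Combining both sides with $b[w-y_j]$ gives

$$\varphi(w)=\varphi(w+h_j)\qquad\text{whenever }w-y_j\in\Omega. \tag{5}$$

Pass to a subsequence on which $u_j\to u$, a unit vector of $U$.

Let $[w,w+tu]\subset\Omega$, and put $N_j=\lfloor t/2r_j\rfloor$. Since $\Omega$ is open and $y_j\to0$, for large $j$ all the points $w+ih_j-y_j$, $0\le i\le N_j$, lie in $\Omega$. Repeated use of (5) gives $\varphi(w)=\varphi(w+N_jh_j)$. As $N_jh_j\to tu$, continuity yields $\varphi(w)=\varphi(w+tu)$. So $u$ is flat, which contradicts $U\cap H=\{0\}$. ■

*Corollary 1:* A summary with finite distortion which commutes with Dempster's rule has dimension at least $n-1$.

*Proof:* Let $h\in H$ and $t>0$. By Lemma 1, the segment from $z=(-\rho|E|)_E$ to $z+th$ lies in $\Omega$ when $\rho$ is large. Its endpoints have the same summary, so by (4) the quantity $t|h(x)-h(y)|$ is bounded independently of $t$ for all $x,y\in\Theta$. Thus every $h\in H$ is constant on singletons. These are $n-1$ independent linear conditions. ■

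### C. The blind subframe

Call two mass vectors *$k$-equivalent* if their commonalities agree on all non-empty sets of size at most $k$.

*Theorem 4:* Let $S$ be as in Theorem 3, and let $k\ge1$ be an integer with $2^k\ge2D/n$. There is a set $A\subseteq\Theta$, $|A|\ge n/4$, with the following property. For any two strictly positive $k$-equivalent mass vectors $m_0,m_1$ on $A$, there are $b_0,b_1\in\mathcal B^\circ$ such that

$$S(b_0)=S(b_1),\qquad q_{b_\theta}\propto q_{m_\theta}\ \text{ on }\mathcal E_A\quad(\theta=0,1).$$

Moreover, $b_\theta$ can be taken arbitrarily close to the b.f. determined by $m_\theta$.

*Proof:* Let $V=H^\perp$, so that $\dim V\le D$. Order $\mathcal E$ linearly by non-decreasing cardinality. The *leading set* of a non-zero $v\in V$ is the last set in its support. Vectors with distinct leading sets are independent, so there are at most $D$ leading sets.

We apply to them the random restriction commonly used for sparse polynomials (see [5]). A uniformly random subset of $\Theta$ has on average $n/2$ elements. On average it contains at most $D2^{-k-1}\le n/4$ leading sets of size greater than $k$. Delete one element from each of these. For some outcome we obtain a set $A$, $|A|\ge n/4$, containing no leading set of size greater than $k$.

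Let $\pi$ be the projection on the coordinates in $\mathcal E_A$. The orthogonal complement of $\pi(H)$ consists of the vectors of $V$ supported in $\mathcal E_A$. By the choice of $A$, all of these are supported on sets of size at most $k$. Hence $\pi(H)$ contains every vector which vanishes on the sets of size at most $k$. Fix a linear right inverse $J:\pi(H)\to H$ of $\pi$.

The vectors $m_t=(1-t)m_0+tm_1$, $0\le t\le1$, are all $k$-equivalent. Therefore

$$h_t=J(\ln q_{m_t}-\ln q_{m_0})$$

is a well-defined continuous path in $H$, with $h_0=0$. Put $z_t(E)=\ln q_{m_t}(E)$ for $E\subseteq A$, and $z_t(E)=h_t(E)-\rho|E|$ otherwise. By Lemma 1, for large $\rho$ the whole path $z_t$ lies in $\Omega$. Since $z_t-z_0=h_t\in H$, Theorem 3 shows that $b_0=b[z_0]$ and $b_1=b[z_1]$ have the same summary. Letting $\rho\to\infty$ proves the last claim. ■

## V. Lower bounds

### A. Indistinguishable pairs

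We use two known results. The *intersection matrix* on $r$ points has rows and columns indexed by non-empty subsets, with entry 1 if they meet and 0 otherwise.

*Proposition 2:* Let $r$ be sufficiently large, $0<\varepsilon\le1/6$, and $\nu=\alpha_0\min\{r,\sqrt{r\ln(1/\varepsilon)}\}$.

1. A polynomial within $\varepsilon$ of the OR function on $\{0,1\}^r$ has degree at least $\nu$ [4].
2. A matrix entrywise within $\varepsilon$ of the intersection matrix has rank at least $e^\nu$ [16], [18].

The dependence on $\varepsilon$ in 2) comes from [18, Theorem 1.4], as follows. The $(at,t,\mathrm{OR})$-pattern matrix, written with values 0 and 1, is a submatrix of the intersection matrix on $2at$ points. For $2^{-t}\le2\varepsilon\le1/3$ that theorem gives $1+\text{rank}\ge\varepsilon^2a^d$, where $d$ is the degree needed for error $2\varepsilon$ on $t$ variables. By [4], $d$ has order $\sqrt{t\ln(1/\varepsilon)}$, so a large constant $a$ absorbs the factor $\varepsilon^2$. Take $t=\lfloor r/2a\rfloor$. Smaller errors follow by monotonicity.

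We also need the Chebyshev polynomials $T_d$. For $0<\delta<1$ let

$$Q_{d,\delta}(t)=T_d\Big(\frac{1+\delta-2t}{1-\delta}\Big)\Big/T_d\Big(\frac{1+\delta}{1-\delta}\Big).$$

The denominator is at least $\frac12\big(\frac{1+\sqrt\delta}{1-\sqrt\delta}\big)^d\ge\frac12e^{2d\sqrt\delta}$. Hence

$$Q_{d,\delta}(0)=1,\qquad|Q_{d,\delta}|\le1\text{ on }[0,1],\qquad|Q_{d,\delta}|\le2e^{-2d\sqrt\delta}\text{ on }[\delta,1]. \tag{6}$$

*Lemma 2:* Let $r$ be sufficiently large, $T>1$, and $\nu'=\alpha_1\min\{r,\Lambda(r,T)\}$.

1. A polynomial $g$ with $g(0)=0$ and $1\le g\le T$ on the rest of $\{0,1\}^r$ has degree at least $\nu'$.
2. A matrix $G$ which vanishes on disjoint pairs and lies in $[1,T]$ on intersecting pairs has $\ln(1+\operatorname{rank}G)\ge\nu'$.

*Proof:* If $T\le7/6$, apply Proposition 2 with $\varepsilon=T-1$, noting that $\ln\frac T{T-1}\le2\ln\frac1\varepsilon$.

Otherwise let $d=\lceil2\sqrt T\rceil$ and $P(t)=1-Q_{d,1/T}(t/T)$. Then $P(0)=0$ and $|P-1|\le1/6$ on $[1,T]$. The polynomial $P(g)$ has degree at most $d\deg g$. Applying $P$ entrywise to $G$ gives a matrix of rank at most $(1+\operatorname{rank}G)^d$. By Proposition 2, both quantities in the lemma are at least $\alpha_0\sqrt r/d$. Finally $d\le3\sqrt T$ and $\Lambda(r,T)^2\le7r/T$. ■

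The following duality is the one underlying [12].

*Lemma 3:* Let $W$ be a linear space of functions on $\mathcal E_U$, let $A\in\mathcal E_U$, and let $T>1$. At least one of the following holds.

1. Some $g\in W$ vanishes on the sets disjoint from $A$ and lies in $[1,T]$ on the others.
2. There are mass vectors $m^\pm$ on $U$ with $m^+-m^-\perp W$ and $pl_{m^+}(A)>T\,pl_{m^-}(A)$.

*Proof:* The functions with the values required in 1) form a compact box. If it misses $W$, there is an $h\perp W$ with $\langle h,g\rangle>0$ throughout the box. Let $m^\pm$ be the positive and negative parts of $h$. The minimum of $\langle h,g\rangle$ over the box is $pl_{m^+}(A)-T\,pl_{m^-}(A)$. ■

*Lemma 4:* Let $n$ be sufficiently large, let $1\le k<\alpha_2\Lambda$, and put $r=\lfloor n/8\rfloor$.

1. On $r$ points there are $k$-equivalent mass vectors $m^\pm$ with $|m^-|=1$ and $2K-1<|m^+|\le r$.
2. If $|A|\ge n/4$, there are disjoint $A_0,A_1\subset A$ and $k$-equivalent mass vectors $m_0,m_1$ on $A$ such that
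$$pl_{m_\theta}(A_\theta)>K\,pl_{m_\theta}(A_{1-\theta}),\qquad\theta=0,1. \tag{7}$$
All their masses are at least $\mu=2^{-2n-1}$, and $|m_\theta|\le n$.

*Proof:* Let $T=2K-1$. By concavity, $\ln\frac T{T-1}\ge\frac12\ln\frac K{K-1}$, so $\min\{r,\Lambda(r,T)\}\ge\Lambda/16$. Take $\alpha_2=\alpha_1/16$.

Apply Lemma 3 to a set $U$ of $r$ points and to the event $U$ itself, with $W$ spanned by the functions $B\mapsto\mathbf 1[E\subseteq B]$, $1\le|E|\le k$. Lemma 2 excludes the first alternative. We obtain $k$-equivalent $m^\pm$ with $|m^+|>T|m^-|$. Their commonalities agree on singletons, so $|m^+|\le\sum_xq_{m^-}(x)\le r|m^-|$. In particular $m^-\ne0$, and rescaling proves 1).

For 2), choose disjoint $A_0,A_1\subset A$ of size $r$. Let $m_\theta$ be the sum of a copy of $m^+$ on $A_\theta$, a copy of $m^-$ on $A_{1-\theta}$, and the constant $\mu$ on $\mathcal E_A$. These two vectors are $k$-equivalent, and

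$$pl_{m_\theta}(A_\theta)>2K-1,\qquad pl_{m_\theta}(A_{1-\theta})\le1+2^{-n-1}\le\frac{2K-1}K.\qquad■$$

### B. Summaries which commute with Dempster's rule

*Proof of the lower bound in Theorem 1, part 1):* For bounded $n$ the claim follows from Corollary 1, after decreasing $\alpha$. For large $n$ put $k=\lceil\log_2(2D/n)\rceil$, which is at least 1 by the same corollary.

Suppose that $k<\alpha_2\Lambda$. Take the set $A$ of Theorem 4 and the pair $m_0,m_1$ of Lemma 4. We obtain $b_0,b_1$ with the same summary. By (2), plausibilities of subsets of $A$ depend only on commonalities of subsets of $A$. So $b_0,b_1$ satisfy (7), and $\kappa(b_0,b_1)>K^2$. This contradicts (4). Therefore $4D/n>2^k\ge2^{\alpha_2\Lambda}$. ■

The obstruction does not depend on our choice of distance.

*Corollary 2:* For any sequence of summaries $S_n$ of dimension $e^{o(\sqrt n)}$ which commute with Dempster's rule, there are elements $x_n$ and b.f.s $b_n,b_n'$ with

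$$S_n(b_n)=S_n(b'_n),\qquad b_n(\{x_n\})\to1,\qquad pl_{b'_n}(\{x_n\})\to0 .$$

*Proof:* Theorem 4 applies with $k=o(\sqrt n)$. Let $K\to\infty$ so slowly that $k<\alpha_2\Lambda$. Choose $x\in A$, place the vectors $m^-,m^+$ of Lemma 4 inside $A\setminus\{x\}$, and add to each a mass $\sqrt K$ on $\{x\}$. After normalization, the first gives $x$ belief greater than $1-K^{-1/2}$, and the second gives it plausibility less than $K^{-1/2}$. Add a small constant to all the masses on $A$ and apply Theorem 4. ■

### C. Projective summaries

*Proof of the lower bound in Theorem 1, part 2):* Let $W$ be spanned by the $D'+1$ linear forms which define the summary. Two strictly positive mass vectors whose difference is orthogonal to $W$ have the same summary.

Take disjoint $U_0,U_1\subset\Theta$ of size $r=\lfloor n/2\rfloor$. Apply Lemma 3 with $T=K$ to the restrictions of $W$ to $\mathcal E_{U_0}$ and $\mathcal E_{U_1}$. Suppose that each $U_\theta$ contains an event $A_\theta$ for which the second alternative holds, with vectors $m_\theta^\pm$. For small $\eta>0$ the vectors $m_0^++m_1^-+\eta$ and $m_0^-+m_1^++\eta$ have the same summary. Comparing $A_0$ with $A_1$ shows that their distortion exceeds $K^2$, against (4).

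So in one of the sets $U_\theta$ the first alternative holds for every event. The resulting functions are the rows of a matrix $G$ as in Lemma 2, of rank at most $D'+1$. For large $n$ this gives $\ln(2+D')\ge\alpha_1\Lambda/3$. The submatrix of $G$ indexed by singletons is diagonal and invertible, so also $D'+1\ge r$. Together these prove the claim, and bounded $n$ is covered by decreasing $\alpha$. ■

### D. Retraction

The idea is that the encoder does not know which subframe will matter once $c$ is removed.

*Proof of the lower bound in Theorem 2:* Taking $c=b_\Theta$ shows that $s\ge1$, so we may assume $\alpha_2\Lambda>1$. Let $k\ge1$ be the largest integer smaller than $\alpha_2\Lambda$, and put $N=3^n$. Draw independently:

- a uniform subset $A\subseteq\Theta$ and a uniform bit $\theta$;
- for each set $E$ with $|E|>k$, a variable $Y_E$ uniform on $[0,N]$.

Put $Y_E=0$ for $|E|\le k$, and write $Y^A=(Y_E)_{E\in\mathcal E_A}$.

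With probability $1-o(1)$ we have $|A|\ge n/4$. For each such $A$ fix the pair of Lemma 4, and let $g_\theta=\ln q_{m_\theta}$, so that $|g_\theta|\le3n$ on $\mathcal E_A$. With $\rho=3N$ and $\rho'=14nN$, define

$$z(E)=Y_E-\rho'|E|,\qquad z'(E)=\begin{cases}g_\theta(E)&E\subseteq A,\\ Y_E-\rho|E|&E\not\subseteq A.\end{cases}$$

Then $(z-z')(E)=h(E)-(\rho'-\rho)|E|$, where $h(E)=Y_E-g_\theta(E)-\rho|E|$ for $E\subseteq A$, and $h(E)=0$ otherwise. As $|h|\le5nN$, Lemma 1 shows that $z$, $z'$ and $z-z'$ all belong to $\Omega$. Set

$$b=b[z],\qquad b'=b[z'],\qquad c=b[z-z'],$$

so that $b=b'\oplus c$. The mass vector of $z$ has total mass at most $\sum_xe^{z(x)}\le1$. Hence $m_b(\Theta)\ge\exp(-14n^23^n)$, and $b\in\mathcal B^*$ for large $n$.

Here $b$ depends only on $Y$, while $c$ depends only on $A$ and $Y^A-g_\theta$. By (2) and (7), a correct output $a$ satisfies $pl_a(A_\theta)>pl_a(A_{1-\theta})$, and so reveals $\theta$. Fix the seed by averaging. We obtain an $s$-bit function $\sigma$ of $Y$ such that $\theta$ can be guessed from $(\sigma,A,Y^A-g_\theta)$ with probability at least $2/3-o(1)$.

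We now use a Shearer-type inequality for mutual information. Order the sets $E$, and let $I_E=I(\sigma;Y_E\mid Y_{E'},\,E'<E)$. Then $\sum_EI_E\le s\ln2$. Since the $Y_E$ are independent, dropping some of the conditioning variables cannot increase $I_E$. So for fixed $A$ the chain rule gives $I(\sigma;Y^A)\le\sum_{E\subseteq A}I_E$. Only sets of size greater than $k$ contribute, and each lies in $A$ with probability at most $2^{-k-1}$. Thus

$$\mathbb E_A\,I(\sigma;Y^A)\le2^{-k-1}s .$$

By Pinsker's and Jensen's inequalities, replacing $\sigma$ by an independent copy changes the probability of a correct guess by at most $\sqrt{2^{-k-2}s}$.

After this replacement the guess is correct with probability at most $1/2+o(1)$. Indeed, $g_0$ and $g_1$ agree on sets of size at most $k$, so the laws of $Y^A-g_0$ and $Y^A-g_1$ are within $6n2^n/N=o(1)$ in total variation. It follows that $\sqrt{2^{-k-2}s}\ge1/6-o(1)$. For large $n$ this gives $s\ge2^k/10$, with $k\ge\alpha_2\Lambda-1$. ■

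## VI. An optimal summary

### A. Inclusion–exclusion along walks

Polynomials with few terms, of the kind needed here, can be obtained by sampling [24]. We give an explicit construction. The use of walks comes from quantum search on graphs [1], [21], and the separate treatment of small Hamming weights follows [10], [19].

*Lemma 5:* For all integers $r,\ell\ge1$ there is a multilinear polynomial $f$ with at most $e^{C\sqrt{r\ell}}$ monomials such that $f(0)=1$ and $|f|\le e^{-\ell}$ on the rest of $\{0,1\}^r$.

*Proof:* If $\ell\ge r$, take $f(y)=\prod_i(1-y_i)$. Let $\ell<r$. Adding variables which are later set to zero, we may assume that $r$ is a square.

The Margulis–Gabber–Galil multigraph on $r$ vertices is 8-regular and has second eigenvalue at most $5\sqrt2<8$ [9, Section 8]. Let $P$ be the matrix of its lazy random walk. It is symmetric, has at most 9 non-zero entries per row, satisfies $0\preceq I-P\preceq I$, and has spectral gap at least an absolute constant $\gamma\in(0,1)$.

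For $y\in\{0,1\}^r$ let $\Delta=\operatorname{diag}(y)$ and $M(y)=\frac12(I-P+\Delta)$. The spectrum of $M(y)$ lies in $[0,1]$, and $M(0)\mathbf1=0$.

Suppose that $|y|=\sum_i y_i\ge1$. Write a vector as $v=a\mathbf1+w$ with $w\perp\mathbf1$. From $|a|\sqrt{|y|}\le\|\Delta v\|+\|w\|$ we get

$$\|v\|^2=a^2r+\|w\|^2\le\frac{3r}{|y|}\big(\|\Delta v\|^2+\|w\|^2\big)\le\frac{6r}{\gamma|y|}\,v^TM(y)v .$$

So all eigenvalues of $M(y)$ are at least $\gamma|y|/6r$.

For each $j\ge0$ with $2^j\ell\le r$, put $\delta_j=\gamma2^j\ell/6r$ and $d_j=\lceil2\ell/\sqrt{\delta_j}\rceil$. Let $Q=\prod_jQ_{d_j,\delta_j}$, a polynomial of degree $d=O(\sqrt{r\ell})$. Define $f$ as the multilinear reduction of

$$\prod_{i=1}^{\ell}\Big(1-\frac{|y|}i\Big)\cdot\frac1r\,\mathbf1^TQ(M(y))\mathbf1 .$$

Then $f(0)=1$, and $f(y)=0$ for $1\le|y|\le\ell$. Suppose that $|y|>\ell$ and $2^j\ell\le|y|<2^{j+1}\ell$. The first factor has absolute value $\binom{|y|-1}{\ell}\le(e2^{j+1})^\ell\le e^{(j+2)\ell}$. By (6), the second has absolute value at most $e^{-3(j+1)\ell}$. Hence $|f(y)|\le e^{-\ell}$.

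The first factor has at most $(er/\ell)^\ell\le e^{2\sqrt{r\ell}}$ multilinear monomials. Each monomial of the second involves only vertices of a single lazy walk of length $d$, so there are at most $r\,9^d2^{d+1}$ of them. The product of these counts is $e^{O(\sqrt{r\ell})}$. ■

### B. The construction

*Theorem 5:* There are a family $\mathcal F\subseteq\mathcal E$ which contains the singletons, with $|\mathcal F|\le ne^{C\Lambda}$, and a b.f. $c_0$ with the following property. Let $\zeta=6^{-n}/10$. If $b,b'\in\mathcal B$ and $\lambda>0$ satisfy

$$|\lambda q_{b'}(E)-q_b(E)|\le\zeta\,q_b(E)\qquad\text{for all }E\in\mathcal F,$$

then $\kappa(b,b'\oplus c_0)\le K$.

*Proof:* Put $t=\max\{1,\lfloor K/2\rfloor\}$, $\eta=\min\{1,K-1\}/10$ and $\ell=\lceil\ln(1/\eta)\rceil$. Split $\Theta$ into $t$ non-empty blocks $\Theta_j$ of size at most $r=\lceil n/t\rceil$, and let $c_0$ give mass $1/t$ to each block.

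If $K\ge2$, then $\ell=3$ and $r\le8n/K$. If $K<2$, then $r=n$ and $\ell\le6\ln\frac K{K-1}$. In both cases $r\ell\le24\Lambda^2$.

On each block take the polynomial $f(y)=\sum_Ef_E\prod_{i\in E}y_i$ of Lemma 5. Let $\mathcal F$ consist of the singletons and of the non-empty sets which occur in these polynomials. As $\Lambda\ge1$, its size is as claimed.

For $A$ contained in one block, define the linear form

$$L_A(q)=-\sum_{E\in\mathcal E_A}f_E\,q(E).$$

For any b.f. we have $L_A(q_b)=\sum_Bm_b(B)\big(1-f(\mathbf1_{A\cap B})\big)$, and therefore

$$|L_A(q_b)-pl_b(A)|\le\eta\,pl_b(A). \tag{8}$$

Since $|f|\le1$ on the cube, Möbius inversion gives $\sum_E|f_E|\le3^n$. Also $q_b(E)\le pl_b(A)$ for $E\in\mathcal E_A$. So

$$|\lambda L_A(q_{b'})-L_A(q_b)|\le3^n\zeta\,pl_b(A)\le\eta\,pl_b(A).$$

Together with (8) for $b$ and for $b'$, this yields

$$\frac{1-2\eta}{1+\eta}\,pl_b(A)\le\lambda\,pl_{b'}(A)\le\frac{1+2\eta}{1-\eta}\,pl_b(A).$$

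The ratio of the two coefficients is at most $1+10\eta=\min\{2,K\}$.

For an arbitrary event $A$, (3) gives $pl_{b'\oplus c_0}(A)\propto\sum_jpl_{b'}(A\cap\Theta_j)$. Moreover $pl_b(A)\le\sum_jpl_b(A\cap\Theta_j)\le t\,pl_b(A)$. Hence $\kappa(b,b'\oplus c_0)\le t\min\{2,K\}\le K$. ■

*Proof of the upper bounds in Theorems 1 and 2:* Let

$$S(b)=\Big(\frac{q_b(E)}{\sum_xq_b(x)}\Big)_{E\in\mathcal F}.$$

This extension of the relative plausibility is continuous and projective on all of $\mathcal B$. By (3), $S(b\oplus c)$ is the normalized componentwise product of $S(b)$ and $S(c)$. Given a value of $S$, choose any $b'$ with that value and return $b'\oplus c_0$. By Theorem 5 the distortion is at most $K$.

For Theorem 2, store each number $\ln q_b(E)\in[-4^n,0]$, $E\in\mathcal F$, with error less than $\zeta/4$. This takes $O(n|\mathcal F|)$ bits. If $b=b'\oplus c$, subtracting $\ln q_c$ gives $\ln q_{b'}$ on $\mathcal F$ with the same error, up to an additive constant. The decoder takes the first b.f. $b''$ with positive rational masses, in a fixed enumeration, which fits these values in the same sense. For some $\lambda$, the ratios $\lambda q_{b''}/q_{b'}$ then lie in $[e^{-\zeta/2},e^{\zeta/2}]$ on $\mathcal F$. By Theorem 5, $b''\oplus c_0$ is a correct output. ■

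## VII. Applications and developments

### A. Probabilistic and possibilistic approximation

Cuzzolin's criterion [7, Eq. (31)] selects, within a given class, the b.f. $a$ which minimizes

$$\mathcal J(a)=\int_{\mathcal B}\operatorname{dist}(b\oplus c,a\oplus c)\,dc .$$

He conjectured that the best probability is $\tilde{pl}_b$, ideally for any choice of distance. He also conjectured [7, Eq. (33)] that the best consonant b.f. is the function $co_b$ with plausibility $\max_{x\in A}pl_b(x)/\max_{x\in\Theta}pl_b(x)$.

We take $dc$ to be normalized Lebesgue measure, and put $\|v\|_p=(2^{-n}\sum_A|v(A)|^p)^{1/p}$. These normalizations do not affect the minimizers.

*Theorem 6:*

1. For every $b$, the worst-case distortion $\sup_{c\in\mathcal B^\circ}\kappa(b\oplus c,a\oplus c)$ is minimized by $\tilde{pl}_b$ among probabilities, and by $co_b$ among consonant b.f.s.
2. If dist is an $L_p$ distance, $1\le p<\infty$, both conjectures are false. In each class there are examples with $n\to\infty$ for which $\inf\mathcal J\to0$, while the conjectured solution has $\mathcal J\ge1/2-o(1)$.

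*Proof:* 1) By Proposition 1, and by letting $c\to b_\Theta$, the supremum equals $\kappa(b,a)$. Suppose that $\lambda\,pl_b\le pl_a\le T\lambda\,pl_b$. If $a$ is a probability, then

$$pl_b(A)\le\sum_{x\in A}pl_b(x)\le pl_a(A)/\lambda\le T\,pl_b(A),$$

so $\kappa(b,\tilde{pl}_b)\le T$. If $a$ is consonant, then

$$pl_b(A)\le\max_{x\in A}pl_a(x)/\lambda\le T\max_{x\in A}pl_b(x)\le T\,pl_b(A),$$

so $\kappa(b,co_b)\le T$.

2) For uniform $c$, each $pl_c(x)$ is a beta variable with mean at least $1/2$ and variance at most $2^{-n}$. So with probability $1-o(1)$ we have $pl_c(x)\ge1/3$ for all $x$. On this event the normalizing factor of any sum with $c$ is at least $1/3$. As distances are bounded by 1, the remaining event can be ignored.

Let $b=(1-\eta)b_{\{x\}}+\eta\,b_\Theta$ with $\eta=n^{-1/2}$. Then $b\oplus c$ gives $\{x\}$ mass at least $1-3\eta$, so $\mathcal J(b_{\{x\}})\to0$. However, $\tilde{pl}_b\oplus c$ gives $x$ probability at most $3/((n-1)\eta)\to0$. A probability $a$ satisfies $\|a-b_{\{x\}}\|_p\ge\|a-b_{\{x\}}\|_1=(1-a(x))/2$. This proves the first case.

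For the second, let $n=r^2+1$ and $\eta=r^{-1/2}$. Let $b$ give mass $\eta$ to $\{x\}$, and mass $(1-\eta)/r$ to each of $r$ disjoint sets of size $r$ in $\Theta\setminus\{x\}$. Then $co_b=(1-\eta')b_{\{x\}}+\eta'b_\Theta$ with $\eta'\le\eta$. So $co_b\oplus c$ is within $3\eta$ of $b_{\{x\}}$, whose norm is at least $1/2$. On the other hand,

$$\|b\oplus c\|_1\le3\sum_{B,B'}m_b(B)m_c(B')2^{-|B\cap B'|},$$

and the sum has mean at most $\eta+(3/4)^r$. Likewise $\|c\|_1$ has mean at most $(3/4)^n$. Since $\|v\|_p^p\le\|v\|_1$ for b.f.s, we conclude that $\mathcal J(b_\Theta)\to0$, while $\mathcal J(co_b)\ge1/2-o(1)$. ■

### B. Summaries which do not commute

Plausibility functions are coverage functions, and these have approximate descriptions of polynomial size [2]. One might therefore suspect that Theorem 1 only reflects the requirement of continuity. It does not, as the method of exponential shifts [14] shows.

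*Proposition 3:* For $0<\varepsilon\le1$ there is a summary of dimension $(n/\varepsilon)^{O(1)}$ with distortion at most $1+\varepsilon$.

*Proof:* Let $X_b(A)=pl_b(A)/\sum_{x\in A}pl_b(x)\in[1/n,1]$. If $B$ has law $m_b$, then

$$X_b(A)=\sum_{x\in A}\frac{pl_b(x)}{\sum_{y\in A}pl_b(y)}\;\mathbb E\Big[\frac1{|A\cap B|}\;\Big|\;x\in B\Big].$$

By Hoeffding's inequality, $O(n/\delta^2)$ sample sets for each $x$ reproduce all these expectations within $\delta$. The ratios $pl_b(y)/pl_b(x)$, truncated at $n/\delta$ and rounded to precision $\delta/n^2$, give the weights within $2\delta/n$. Hence, for each $\delta\le1$, the set $\{X_b\}$ has a $\delta$-net of size $\exp O(n^3/\delta^2)$ in the maximum norm.

Take such a net $X_1,\dots,X_M$, $M\ge2$, for $\delta=\varepsilon/12n$, and let $\beta=\ln(4M)/\delta$. In one *round*, draw independent exponential variables $\xi_i$ of rate $\beta$, and give index $i$ the score $\xi_i-\|X-X_i\|_\infty$ at the point $X$. Let $i(X)$ be a best index and $g(X)$ its lead over the second best. The function $g$ is 2-Lipschitz, and the pair $(g(X),\,g(X)\,i(X))$ is continuous in $X$.

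For fixed $X$, lack of memory gives $g(X)>1/4\beta$ with probability at least $e^{-1/4}>3/4$. Also, all $\xi_i\le\delta$ with probability at least $3/4$. Take a $(1/8\beta)$-net of size $M'$. Some choice of $\lfloor\log_2M'\rfloor+1$ rounds gives each of its points a round in which both events occur. Keep only the rounds in which all $\xi_i\le\delta$. Every $X_b$ then has a positive lead in some remaining round, and the winner of that round lies within $2\delta$ of $X_b$.

Let $S(b)$ consist of $\tilde{pl}_b$ and of the pairs from these rounds. Its dimension is polynomial in $n/\varepsilon$. If $S(b)=S(b')$, then $\|X_b-X_{b'}\|_\infty\le4\delta$, so $\kappa(b,b')\le(1+4\delta n)^2\le1+\varepsilon$. Any member of a level set can therefore represent it. ■

## VIII. Conclusions and perspectives

The belief space has dimension $2^n-2$. At any fixed accuracy, polynomially many continuous parameters describe its interior. If Dempster's rule is to be carried out exactly on the parameters, $e^{\Theta(\sqrt n)}$ of them are necessary and sufficient. The relative plausibility is the first member of a family of summaries, each made of selected commonalities, which is optimal up to constants in the exponent for $1+2^{-n}\le K\le n$.

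Theorem 1 does not restrict Monte Carlo methods, or truncation schemes whose outcome depends on the order of combination. Theorem 2 covers these too once retraction is required, although its proof uses belief functions with very small masses. It remains open whether that theorem holds for masses no smaller than $2^{-\mathrm{poly}(n)}$. We also do not know the exact constant in the exponent, or whether projective summaries obey (1) when $D$ is close to $n$.
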